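# Regularized Policy Optimization with Gaussian Policies in Strongly Concave-Convex Games: A Sharp Threshold for Last-Iterate Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies entropy-regularized mirror descent with Gaussian policies in continuous-action zero-sum games. The PORL algorithm has a last-iterate guarantee over unrestricted densities, but it is run with Gaussian policies. We determine when the guarantee survives for smooth, strongly concave-convex, single-state games with exact expectations and small steps. Let $\kappa$ be the ratio between the upper and lower bounds on a player's curvature in its own action. For full covariances, the threshold is exactly $\kappa=5$. Below it, the last iterate converges linearly from every initialization. Above it, there are games in which an open set of initial policies circles the equilibrium forever. If the covariance step is $\rho$ times the mean step, the threshold is $1+4/\rho$, so a slower covariance update restores convergence for every $\kappa$. For diagonal covariances, we prove convergence below $1+4/\rho$ and failure above $1+8/\rho$. The failure also occurs with tanh-squashed policies on compact action sets.

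## 1 Introduction

Regularized policy optimization is attractive in games because it makes the current policy converge, so no average of past networks is needed. Qin, Luo, Qian and Yu [1] brought this idea to continuous actions. Their algorithm, PORL, adds a Kullback-Leibler (KL) proximal term to the actor objective of soft actor-critic [2]. They prove linear last-iterate convergence at a single state, with compact action sets, when every update ranges over all densities. Their implementation optimizes the same objective over squashed diagonal Gaussians.

The restriction to Gaussians invalidates the proof. That proof compares the new policy with its mixtures with the equilibrium, and a mixture of Gaussians is not Gaussian. In a general game, a Gaussian cannot even approximate the equilibrium. The natural test is therefore a strongly concave-convex game. There the Gaussian policies have a unique regularized equilibrium, it is close to the Nash equilibrium at low temperature, and every update is a convex problem. Any failure in such a game is a failure of the learning dynamics.

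We show that convergence in these games depends on the quantity $\rho(\kappa-1)$. Here $\kappa$ bounds the variation of a player's own curvature, and $\rho$ is the ratio of the covariance step to the mean step. PORL has $\rho=1$.

- If $\rho(\kappa-1)<4$, small steps give global linear convergence, however strong the interaction between the players. The constants do not depend on the dimension, and the iterates track slowly changing games (Theorem 1).
- If $\rho(\kappa-1)>4$, full-covariance policies can circle the equilibrium forever, for all small steps and from an open set of initializations. The same holds for diagonal policies, squashed or not, if $\rho(\kappa-1)>8$ (Theorem 2).

## 2 Preliminaries

The max player chooses $a\in\mathbb R^{d_1}$, the min player chooses $b\in\mathbb R^{d_2}$, and the payoff is $f(a,b)$. Write $x=(a,b)$ and $d=d_1+d_2$. For $m>0$, $\kappa\ge1$ and $\Lambda\ge 0$, let $\mathcal G(m,\kappa,\Lambda)$ be the class of $C^2$ payoffs satisfying, everywhere,

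$$
mI\preceq-\nabla^2_{aa}f\preceq\kappa mI,\qquad mI\preceq\nabla^2_{bb}f\preceq\kappa mI,\qquad \|\nabla^2_{ab}f\|_{\rm op}\le\Lambda m. \tag{1}
$$

The field $F=(-\nabla_af,\nabla_bf)$ is then $m$-strongly monotone and $(\kappa+\Lambda)m$-Lipschitz. Its zero $x^\circ$ is the Nash equilibrium.

The players use independent nondegenerate Gaussian policies. The joint policy is $\pi=(\pi_1,\pi_2)=\mathcal N(\mu,\Sigma)$, with precision $P=\Sigma^{-1}$. The covariance belongs to a linear space $\mathbb S$ of symmetric matrices. In the **full** case, $\mathbb S$ consists of the block-diagonal matrices with one block per player. In the **diagonal** case, it consists of the diagonal matrices. Let $\Pi$ be the orthogonal projection onto $\mathbb S$, and define

$$
g(\pi)=\mathbb E_\pi F,\qquad H(\pi)=\Pi\,\mathbb E_\pi\nabla F .
$$

By (1), $mI\preceq H(\pi)\preceq\kappa mI$.

For a temperature $\alpha>0$, the regularized objective is $\mathbb E_\pi f+\alpha\mathcal H(\pi_1)-\alpha\mathcal H(\pi_2)$. It has a unique saddle point $\pi^\star$ in the Gaussian class, which we call the *Gaussian equilibrium*. Appendix A shows that

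$$
g(\pi^\star)=0,\qquad H(\pi^\star)=\alpha P^\star,\qquad \mathbb E_{\pi^\star}|x-x^\circ|^2\le \alpha d/m. \tag{2}
$$

**Other notations.** $\mathcal H$ is differential entropy and $KL(p,q)=\int p\log(p/q)$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm in time, and $\|\cdot\|_\infty$ for the supremum over actions.

## 3 Related Work

### 3.1 Mirror descent and Gaussian policies

Linear last-iterate convergence under entropy regularization is known for finite games [3, 4] and for unrestricted densities [1]. The closest work on Gaussian policies in games is by Kubíček, Lisý and Sandholm [5]. They analyze projected gradient descent-ascent on Gaussian parameters with a KL penalty toward a magnet policy, and obtain convergence guarantees in convex-concave games. In PORL, the KL term is centered at the previous policy and sets the metric of the step. This metric moves with the policy, and its motion causes our threshold. Zorba and Valko [6] study Gaussian approximations of mirror descent for a single agent.

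Convexity of Gaussian objectives in location-scale coordinates is standard in variational inference [7]. Separate KL constraints for the mean and the covariance were used in MPO [8]. Our results quantify how much slower the covariance must move in games of the class (1).

### 3.2 Multipliers, commutators and cycles

Combining monotonicity inequalities between different times is the idea of Zames and Falb [9], applied to optimization by Lessard, Recht and Packard [10]. Passing from an a priori bound to stability by connectedness is in the spirit of Megretski and Rantzer [11]. These methods concern a time-invariant linear system in feedback with a nonlinearity. To handle our moving metric, we prove a sharp estimate for a commutator of the type studied by Calderón [12]. We compare covariances through the matrix geometric mean [13].

Planar cycles were used by Goujaud, Taylor and Dieuleveut [14] to show failures of the heavy-ball method. Our counterexample adds a convex action cost to the disc game [15], and its analysis uses classical averaging [16].

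## 4 Methods

The divergence between Gaussian policies splits as $KL=KL_{\rm mean}+KL_{\rm cov}$, where

$$
KL_{\rm mean}(\pi,\pi_t)=\tfrac12(\mu-\mu_t)^\top P_t(\mu-\mu_t),\qquad 
KL_{\rm cov}(\pi,\pi_t)=\tfrac12\big(\operatorname{tr}(P_t\Sigma-I)-\log\det P_t\Sigma\big).
$$

Let $Q^1_t(a)=\mathbb E_{b\sim\pi_{2,t}}f(a,b)$ and $Q^2_t(b)=-\mathbb E_{a\sim\pi_{1,t}}f(a,b)$. Given $\eta,\rho>0$, the players simultaneously compute

$$
\pi_{i,t+1}=\arg\max_{\pi_i\ \text{Gaussian}}\ \mathbb E_{\pi_i}Q^i_t+\alpha\mathcal H(\pi_i)-\frac{KL_{\rm mean}(\pi_i,\pi_{i,t})}{\eta}-\frac{KL_{\rm cov}(\pi_i,\pi_{i,t})}{\rho\eta}. \tag{3}
$$

For $\rho=1$, this is the actor objective of PORL, optimized exactly. Equivalently, it is the reverse-KL projection of the unrestricted mirror descent update onto Gaussians.

The negative of the objective is strictly convex and coercive in $(\mu_i,\Sigma_i^{1/2})$, so the maximizer is unique. Gaussian integration by parts gives $\nabla_\Sigma\mathbb E Q=\frac12\mathbb E\nabla^2Q$. The first-order conditions are therefore

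$$
\mu_{t+1}=\mu_t-\eta P_t^{-1}\tilde g_t,\qquad P_{t+1}=P_t+\rho\eta(\tilde H_t-\alpha P_{t+1}). \tag{4}
$$

Here player $i$'s blocks of $\tilde g_t$ and $\tilde H_t$ are those of $g$ and $H$ at the joint policy $(\pi_{i,t+1},\pi_{-i,t})$.

**Theorem 1.** *Suppose $\rho(\kappa-1)<4$. There are $h_0,c,C>0$, depending only on $(\kappa,\rho,\Lambda)$, such that the following holds for full or diagonal covariances whenever $\eta\alpha\le h_0$. Let $f\in\mathcal G(m,\kappa,\Lambda)$ have Gaussian equilibrium $\pi^\star$.*

*(i) From every initial Gaussian policy, the iterates (3) satisfy $KL(\pi^\star,\pi_t)\to0$ geometrically.*

*(ii) Suppose $mI\preceq\alpha P_0\preceq\kappa mI$, and let step $s$ use any payoff $f_s\in\mathcal G(m,\kappa,\Lambda)$ in place of $f$. Then*

$$
KL(\pi^\star,\pi_t)\le Ce^{-c\eta\alpha t}KL(\pi^\star,\pi_0)+\frac{C\eta}{m}\sum_{s<t}e^{-c\eta\alpha(t-s)}\|\nabla f_s-\nabla f\|_\infty^2 . \tag{5}
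$$

The next theorem shows that the constant $4$ cannot be increased. A *squashed* policy applies $\tanh$ to each coordinate of a Gaussian sample. Its update is (3), with the entropy of the squashed action and the KL terms of the underlying Gaussians.

**Theorem 2.** *Suppose either that covariances are full and $\rho(\kappa-1)>4$, or that they are diagonal and $\rho(\kappa-1)>8$. Let $d_1=d_2=2$.*

*(i) There are $\Lambda$, a smooth $f\in\mathcal G(1,\kappa,\Lambda)$, and $\alpha_1,h_1>0$ with the following property. Whenever $\alpha\le\alpha_1$ and $\eta\alpha\le h_1$, the iterates (3) fail to converge from a nonempty open set of initial policies. The equilibrium has mean zero, while $\frac12\le|\mu_{i,t}|\le2$ for both players and all $t$.*

*(ii) There is also a smooth payoff on $[-1,1]^2\times[-1,1]^2$, satisfying (1) with $m=1$, for which squashed policies fail to converge from a nonempty open set of initializations, for all sufficiently small $\alpha$ and $\eta\alpha$.*

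To see the mechanism, take $m=\alpha=1$ and let the step size tend to zero. Then (4) becomes

$$
P\dot\mu=-g,\qquad \dot P=\rho(H-P).
$$

The interaction between the players rotates the mean around the equilibrium. The precision follows the curvature with a lag, and its oscillation can feed energy into the rotation.

Put $\delta=\mu-\mu^\star$. The derivative of $KL(\pi^\star,\pi)$ contains $\frac12\delta^\top\dot P\delta$, which can be as large as $\frac12\rho(\kappa-1)|\delta|^2$. Strong monotonicity supplies only $|\delta|^2$, so this pointwise comparison stops at $\rho(\kappa-1)=2$. To reach $4$, we compare the policies at every pair of times $s,t$ and integrate with weight $(t-s)^{-2}$. The proofs are in Appendix B.

## 5 Examples

**Nearly quadratic games.** With full covariances, (3) commutes with invertible linear changes of each player's action. The two identity matrices in the curvature bounds (1) may therefore be replaced by arbitrary fixed positive definite matrices, with $\Lambda$ measured in the new coordinates. Every strongly concave-convex quadratic game then has $\kappa=1$. With small steps, PORL converges whenever each player's curvature stays within a range of ratio less than five, relative to a fixed quadratic form.

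**Non-stationary games.** Suppose the hypotheses of Theorem 1(ii) hold and $\|\nabla f_{s+1}-\nabla f_s\|_\infty\le\delta$. Take $f=f_t$ in (5). The divergence from the current equilibrium is at most the initialization term plus $O(\delta^2/(m\eta^2\alpha^3))$.

**A competitive game that cycles.** Identify $\mathbb R^2$ with $\mathbb C$. Put $\chi=1$ in the full case and $\chi=\frac12$ in the diagonal case. Under the hypothesis of Theorem 2, choose $s_0>1$ with $s_0(1+4/(\chi\rho))<\kappa$, and set

$$
D=\frac{2s_0}{\chi\rho},\qquad T=s_0+D=D\Big(1+\frac{\chi\rho}2\Big).
$$

Then $1<T-D<T+D<\kappa$. We can thus choose a smooth $\Phi$ with $\Phi'(0)=0$ and $1\le\Phi''\le\kappa$ such that:

- $\Phi''$ is constant near zero and for large $r$;
- $\Phi''(r)=T+D/r^2$ near $r=1$;
- $\int_0^1\Phi''=T-D$.

Let $\varphi(a)=\Phi(|a|)$. Its Hessian has eigenvalues $\Phi''(r)$ and $\Phi'(r)/r$, both in $[1,\kappa]$. Near the unit circle, $\varphi(a)=\frac T2|a|^2-D\log|a|$ up to a constant. The game in Theorem 2(i) is

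$$
f(a,b)=-\varphi(a)+\varphi(b)+\omega T\operatorname{Re}(i\bar ab), \tag{6}
$$

with $\omega$ large. The game in Theorem 2(ii) is a rescaling of it. That game has compact action sets and a bounded payoff, which is the setting of the unrestricted guarantee in [1].

## 6 Conclusion

For full-covariance Gaussian policies in the class (1), the threshold for global last-iterate convergence with small steps is $\rho(\kappa-1)=4$. A single KL coefficient is therefore safe for $\kappa<5$ and can fail for every $\kappa>5$. Choosing $\rho<4/(\kappa-1)$ restores convergence.

We have not settled the case of equality. For diagonal covariances, the range $4\le\rho(\kappa-1)\le8$ remains open. The convergence theorem concerns unsquashed policies at a single state, with exact expectations.

## Appendix A. Normalization and Notations

For Theorem 1, divide the payoff by $\alpha$ and measure actions in units of $\sqrt{\alpha/m}$. This preserves KL divergences and reduces the problem to $m=\alpha=1$ with step size $h=\eta\alpha$. The payoff errors become

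$$
\varepsilon_s=\|\nabla f_s-\nabla f\|_\infty/\sqrt{\alpha m},
$$

where the right side is in the original units. Here and in B.1, the constants $c,C>0$ depend only on $(\kappa,\rho,\Lambda)$ and may change between lines.

Identify a policy with $z=(\mu,P)$, and define

$$
G(z)=H(z)-P,\qquad \mathcal Z=\{(\mu,P):P\in\mathbb S,\ I\preceq P\preceq\kappa I\}.
$$

The convex set $\mathcal Z$ is invariant under the update, because

$$
P_{t+1}=\frac{P_t+\rho h\tilde H_t}{1+\rho h}. \tag{7}
$$

By the Gaussian KL formula, $c|z-z'|^2\le KL(\pi',\pi)\le C|z-z'|^2$ on $\mathcal Z$.

We now verify (2). For each $P$, the map $\mu\mapsto g(\mu,P)$ is continuous and strongly monotone. It has a unique zero $\mu(P)$, which is continuous in $P$. Brouwer's theorem, applied to $P\mapsto H(\mu(P),P)$, gives $z^\star\in\mathcal Z$ with $g=G=0$.

The regularized objective is strictly concave-convex in the coordinates $(\mu_i,\Sigma_i^{1/2})$. Hence this stationary point is its unique saddle point. Finally, strong monotonicity and Gaussian integration by parts give

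$$
\mathbb E_{\pi^\star}|x-x^\circ|^2\le\mathbb E_{\pi^\star}\langle F(x),x-x^\circ\rangle=\operatorname{tr}(H(z^\star)\Sigma^\star)=d.
$$

## Appendix B. Proof Details

### B.1 Proof of Theorem 1

For $z,z'\in\mathcal Z$, define

$$
X=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2},\qquad K=\Sigma^{1/2}X^{1/2}\Sigma^{1/2},\qquad \mathcal E=2\sum_{j=1}^d(\cosh\ell_j-1),
$$

where $e^{2\ell_j}$ are the eigenvalues of $X$. The matrix $K\in\mathbb S$ is the geometric mean of $\Sigma$ and $\Sigma'$. It is the unique positive definite solution of $KPK=\Sigma'$, or equivalently of $KP'K=\Sigma$. Thus it is symmetric in the two policies. Since the eigenvalues of $X$ lie in $[1/\kappa,\kappa]$,

$$
\mathcal E\ge\sum_j\ell_j^2\ge c|X-I|^2\ge c|P-P'|^2 . \tag{8}
$$

**Lemma 1.** *Let $z,z'\in\mathcal Z$, and let primes denote evaluation at $z'$.*

*(a) $|g-g'|+|G-G'|\le C|z-z'|$. Replacing $f$ by $f_s$ changes $(g,G)$ by at most $C\varepsilon_s$.*

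*(b) We have*

$$
\langle g-g',\mu-\mu'\rangle+\operatorname{tr}G(\Sigma-K)+\operatorname{tr}G'(\Sigma'-K)\ge|\mu-\mu'|^2+\mathcal E. \tag{9}
$$

*(c) $\Sigma-K=\frac12(\Sigma-\Sigma')+\frac12\Delta$, where $|\Delta|\le C\|P-P'\|_{\rm op}|P-P'|$.*

*Proof.* Let $\xi\sim\mathcal N(0,I)$. If $SS^\top=\Sigma$, Gaussian integration by parts gives

$$
\mathbb E[F(\mu+S\xi)\xi^\top]=(\mathbb E_\pi\nabla F)S. \tag{10}
$$

For (a), take $S=P^{-1/2}$ and $S'=P'^{-1/2}$. Bessel's inequality for the orthonormal functions $1,\xi_1,\dots,\xi_d$ gives

$$
|g-g'|^2+|(\mathbb E_\pi\nabla F)S-(\mathbb E_{\pi'}\nabla F)S'|^2\le(\kappa+\Lambda)^2\big(|\mu-\mu'|^2+|S-S'|^2\big).
$$

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm, so $|S-S'|\le\frac12|P-P'|$. The operator norms of $S^{-1}$ and $\nabla F$ are bounded, and the first claim follows. Applying (10) and Bessel's inequality to the difference of the two fields gives the second.

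For (b), take $S=\Sigma^{1/2}$ and $S'=\Sigma^{1/2}X^{1/2}$. Then $S'S'^\top=\Sigma'$ and $SS'^\top=K$. Apply strong monotonicity to $\mu+S\xi$ and $\mu'+S'\xi$, and take expectations. By (10),

$$
\langle g-g',\mu-\mu'\rangle+\operatorname{tr}H(\Sigma-K)+\operatorname{tr}H'(\Sigma'-K)\ge|\mu-\mu'|^2 .
$$

Now subtract the identity

$$
\operatorname{tr}P(\Sigma-K)+\operatorname{tr}P'(\Sigma'-K)=\operatorname{tr}(2I-X^{1/2}-X^{-1/2})=-\mathcal E.
$$

For (c), use $\Delta=\Sigma+\Sigma'-2K=\Sigma^{1/2}(I-X^{1/2})^2\Sigma^{1/2}$ and $|1-\sqrt y|\le|1-y|$. ∎

Taking $z'=z^\star$ gives

$$
c|z-z^\star|^2\le\langle g,\mu-\mu^\star\rangle+\operatorname{tr}G(\Sigma-K)\le C(|g|+|G|)\,|z-z^\star| . \tag{11}
$$

The next three lemmas concern paths in continuous time. For a compactly supported Lipschitz function $u$, define

$$
[u]^2=\frac1{2\pi}\iint\frac{|u(t)-u(s)|^2}{(t-s)^2}\,ds\,dt=\frac1{2\pi}\int|\nu|\,|\hat u(\nu)|^2d\nu .
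$$

Let $|\partial|$ be the Fourier multiplier $|\nu|$. The bilinear form associated with $[\cdot]^2$ is $\int\langle|\partial|u,v\rangle$. Plancherel's theorem gives $\big\||\partial|u\big\|_2=\|\dot u\|_2$ and $|\int\langle\dot u,v\rangle|\le[u][v]$. Additive constants are ignored in this notation.

**Lemma 2.** *Let $R$ be a bounded Lipschitz path of symmetric matrices on $\mathbb R$. Suppose $\dot R=\rho(M-R)$ almost everywhere, with $I\preceq M(t)\preceq\kappa I$. Then every compactly supported Lipschitz $u:\mathbb R\to\mathbb R^d$ satisfies*

$$
\Big|\int\langle|\partial|u,R\dot u\rangle\,dt\Big|\le\frac{\rho(\kappa-1)}4[u]^2 .
$$

*Proof.* Let $v$ be the positive-frequency part of $\dot u$, extended to the upper half-plane:

$$
v(\zeta)=\frac1{2\pi}\int_0^\infty i\nu\hat u(\nu)e^{i\nu\zeta}d\nu .
$$

On the real line, $\dot u=v+\bar v$ and $|\partial|u=-i(v-\bar v)$ in $L^2$. Since $R$ is symmetric,

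$$
\langle|\partial|u,R\dot u\rangle=2\operatorname{Im}(v^\top Rv).
$$

Also $\int v^\top v\,dt=0$, because $v$ has only positive frequencies.

Put $M_0=M-\frac{\kappa+1}2I$, so that $\|M_0\|_{\rm op}\le(\kappa-1)/2$. Boundedness of $R$ implies $R(t)=\rho\int_0^\infty e^{-\rho s}M(t-s)\,ds$. Therefore

$$
\int v^\top Rv\,dt=\rho\int_0^\infty e^{-\rho s}\Gamma(s)\,ds,\qquad \Gamma(\zeta)=\int v(t+\zeta)^\top M_0(t)\,v(t+\zeta)\,dt .
$$

The map $\zeta\mapsto v(\cdot+\zeta)\in L^2$ is analytic in the upper half-plane and continuous on its closure. Hence so is $\Gamma$. By Plancherel's theorem,

$$
|\Gamma(s+iy)|\le\frac{\kappa-1}2n(y),\qquad n(y)=\frac1{2\pi}\int_0^\infty\nu^2|\hat u|^2e^{-2\nu y}d\nu,\qquad\int_0^\infty n(y)\,dy=\frac{[u]^2}4 .
$$

Apply Cauchy's theorem to $e^{-\rho\zeta}\Gamma(\zeta)$ on the square $[0,L]\times[0,L]$. The right side contributes $O(e^{-\rho L})$ and the top contributes $O(n(L))$. Both vanish as $L\to\infty$. Thus

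$$
\Big|\int_0^\infty e^{-\rho s}\Gamma(s)\,ds\Big|=\Big|\int_0^\infty e^{-i\rho y}\Gamma(iy)\,dy\Big|\le\frac{\kappa-1}8[u]^2 .
$$

Multiplying by $2\rho$ proves the lemma. ∎

Along a path, write $K_{ts}$ and $\mathcal E_{ts}$ for the quantities associated with $(z,z')=(z(t),z(s))$. Put

$$
\mathcal D=\frac1{2\pi}\iint\frac{\mathcal E_{ts}}{(t-s)^2}\,ds\,dt .
$$

By (8), $\mathcal D\ge c[P]^2$.

**Lemma 3.** *Let $P$ be a Lipschitz path in $\mathbb S$ that equals $P^\star$ outside a bounded interval. Suppose $I\preceq P\preceq\kappa I$ and $\dot P\succeq-\rho P$. Then*

$$
\lim_{\epsilon\downarrow0}\frac1{\pi\rho}\iint_{|t-s|>\epsilon}\frac{\operatorname{tr}\dot P(t)(\Sigma(t)-K_{ts})}{(t-s)^2}\,ds\,dt\le\frac23\mathcal D .
$$

*Proof.* Let $e^{2\ell_j}$ be the eigenvalues of $P(t)\Sigma(s)$, and define

$$
\Psi(s,t)=2\sum_j(e^{\ell_j}-1-\ell_j)=2\operatorname{tr}\big(\Sigma(s)^{1/2}P(t)\Sigma(s)^{1/2}\big)^{1/2}-\log\det\big(P(t)\Sigma(s)\big)-2d .
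$$

Differentiation gives $\partial_t\Psi=-\operatorname{tr}\dot P(t)(\Sigma(t)-K_{ts})$. Exchanging $s$ and $t$ negates every $\ell_j$. Hence, for $\tau>0$,

$$
J(\tau):=\int\big(\Psi(s,s+\tau)-\Psi(s,s-\tau)\big)ds=4\int\sum_j(\sinh\ell_j-\ell_j)\,ds,
$$

where $\ell_j$ is evaluated at $t=s+\tau$. The function $J$ is bounded and is $O(\tau^3)$ at zero. Integration by parts shows that the limit in the lemma equals

$$
-\lim_{\epsilon\downarrow0}\frac1{\pi\rho}\int_\epsilon^\infty\frac{J'(\tau)}{\tau^2}d\tau=-\frac2{\pi\rho}\int_0^\infty\frac{J(\tau)}{\tau^3}d\tau .
$$

The hypothesis gives $P(s+\tau)\succeq e^{-\rho\tau}P(s)$, so $\ell_j\ge-\rho\tau/2$. Comparing power series gives $0\le\sinh\ell/\ell-1\le(\cosh\ell-1)/3$. Therefore

$$
-(\sinh\ell_j-\ell_j)\le\frac{\rho\tau}6(\cosh\ell_j-1),\qquad -J(\tau)\le\frac{\rho\tau}3\int\mathcal E_{s+\tau,s}\,ds .
$$

Since $\mathcal D=\frac1\pi\int_0^\infty\tau^{-2}\int\mathcal E_{s+\tau,s}\,ds\,d\tau$, the claim follows. ∎

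**Lemma 4.** *Suppose $\rho(\kappa-1)<4$. Let $z$ be a Lipschitz path in $\mathcal Z$, equal to $z^\star$ outside a bounded interval, with $\dot P\succeq-\rho P$ and $\|\dot P\|_{\rm op}\le\rho\kappa$. Let $R$ be as in Lemma 2. Define the residual $e=(e_1,e_2)$ by*

$$
e_1=R\dot\mu+g(z),\qquad e_2=\dot P/\rho-G(z).
$$

*Then $N:=\|z-z^\star\|_2+\|\dot z\|_2\le C\|e\|_2$.*

*Proof.* Apply (9) to $z(t)$ and $z(s)$. Divide by $2\pi(t-s)^2$, integrate over $|t-s|>\epsilon$, and let $\epsilon\downarrow0$. The right side tends to $[\mu]^2+\mathcal D$. By Lemma 2, the mean term on the left tends to

$$
\int\langle|\partial|\mu,g\rangle\le\frac{\rho(\kappa-1)}4[\mu]^2+N\|e\|_2 .
$$

The two covariance terms have equal integrals. Substitute $G=\dot P/\rho-e_2$. By Lemma 3, the part containing $\dot P$ contributes at most $\frac23\mathcal D$.

For the part containing $e_2$, use Lemma 1(c). The operator

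$$
u\mapsto\frac1\pi\int_{|t-s|>\epsilon}\frac{u(t)-u(s)}{(t-s)^2}ds
$$

has Fourier multiplier in $[0,|\nu|]$. The term $\frac12(\Sigma(t)-\Sigma(s))$ therefore contributes at most $\frac12\|e\|_2\|\dot\Sigma\|_2\le CN\|e\|_2$. For the remainder $\Delta$, we have

$$
\|P(t)-P(t-\tau)\|_{\rm op}\le C\min(|\tau|,1),\qquad\|P-P(\cdot-\tau)\|_2\le2N\min(|\tau|,1).
$$

Its contribution is at most $CN\|e\|_2\int\min(|\tau|,1)^2\tau^{-2}d\tau$, and this integral is finite. Altogether,

$$
\Big(1-\frac{\rho(\kappa-1)}4\Big)[\mu]^2+\frac13\mathcal D\le CN\|e\|_2,\qquad\text{so}\qquad[z]^2\le CN\|e\|_2 . \tag{12}
$$

The definition of $e$ also gives

$$
\dot\mu^\top R\dot\mu+|\dot P|^2/\rho=\langle\dot z,(-g,G)\rangle+\langle\dot z,e\rangle .
$$

We have $R\succeq I$, and Lemma 1(a) gives $[(-g,G)]\le C[z]$. Integration yields $\|\dot z\|_2^2\le C[z]^2+C\|e\|_2^2$. By (11), $|z-z^\star|\le C(|\dot z|+|e|)$ almost everywhere. Combining these bounds with (12) gives $N^2\le CN\|e\|_2+C\|e\|_2^2$, which proves the lemma. ∎

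We now return to the discrete iterates.

**Proof of Theorem 1.** First assume $z_0\in\mathcal Z$. Put $w_j=|z_j-z^\star|^2$, and take $h\le1$.

*Step 1: an estimate on finite intervals.* Fix $k\le l$. Interpolate $z_k,\dots,z_l$ linearly at the times $kh,\dots,lh$. Join both ends to $z^\star$ by linear ramps of duration $\kappa/\rho$, and set $z=z^\star$ beyond them. Let $R=P$ on $[kh,lh]$, and extend $R$ continuously by constants.

On $[jh,(j+1)h]$, equation (4) gives $\dot P=\rho(M-P)$ with

$$
M(t)=\tilde H_j-(P_{j+1}-P(t)).
$$

By (7), $M(t)$ is a convex combination of $\tilde H_j$ and $P_j$. Outside $[kh,lh]$, take $M=R$. On the ramps, $\|\dot P\|_{\rm op}\le\rho$, so $\dot P\succeq-\rho P$ there as well. All hypotheses of Lemma 4 hold.

On the $j$-th segment, the residuals are

$$
e_1=(P(t)-P_j)\dot\mu+g(z(t))-\tilde g_j,\qquad e_2=\tilde H_j-H(z(t))+P(t)-P_{j+1}.
$$

The policies defining $\tilde g_j$ and $\tilde H_j$ lie in $\mathcal Z$, within $h|\dot z|$ of $z(t)$. Lemma 1(a) gives $|e|\le C(h|\dot z|+\varepsilon_j)$. On the ramps, $|e|^2\le C(w_k+w_l)$, and beyond them $e=0$. Lemma 4 yields

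$$
N^2\le C\Big(h^2N^2+w_k+w_l+h\sum_{j=k}^{l-1}\varepsilon_j^2\Big).
$$

For $h\le h_0$, the first term can be absorbed. The fundamental theorem of calculus bounds both $\max_jw_j$ and $h\sum_jw_j$ by $CN^2$. Hence

$$
\max_{k\le j\le l}w_j+h\sum_{j=k}^lw_j\le C\Big(w_k+w_l+h\sum_{j=k}^{l-1}\varepsilon_j^2\Big). \tag{13}
$$

The next two steps remove $w_l$ from the right side.

*Step 2: local stability in a fixed game.* Let $f_s=f$ for all $s$, and write $z^+$ for the successor of $z$. Equation (4) and Lemma 1(a) give

$$
|z^+-z|\le Ch\big(|z-z^\star|+|z^+-z|\big).
$$

For small $h$, it follows that

$$
z^+=z+h(-\Sigma g,\rho G)+O(h^2|z-z^\star|).
$$

Subtracting (4) for two starting points, and absorbing in the same way, shows that $z\mapsto z^+$ is continuous.

Put $\delta=\mu-\mu^\star$ and $E=P-P^\star$. The function

$$
\mathcal L(z)=\frac12\delta^\top P^\star\delta+\frac1{4\rho}\operatorname{tr}(\Sigma^\star E\Sigma^\star E)
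$$

is comparable to $|z-z^\star|^2$. Lemma 1(c), with $z'=z^\star$, gives $\Sigma-K=-\frac12\Sigma^\star E\Sigma^\star+O(|E|^2)$. Consequently,

$$
\mathcal L(z^+)-\mathcal L(z)=-h\big(\langle g,\delta\rangle+\operatorname{tr}G(\Sigma-K)\big)+O\big(h|z-z^\star|^3+h^2|z-z^\star|^2\big).
$$

By (11), after decreasing $h_0$, the function $\mathcal L$ contracts near $z^\star$. Thus $z^\star$ attracts a neighborhood in $\mathcal Z$.

*Step 3: global convergence in a fixed game.* Let $\mathcal B\subset\mathcal Z$ be the set of initial points whose iterates converge to $z^\star$. It is nonempty and relatively open by Step 2.

For $z_0\in\mathcal B$, letting $l\to\infty$ in (13) gives $h\sum_{j\ge0}w_j\le Cw_0$. Each partial sum is continuous in $z_0$, so the same inequality holds on the closure of $\mathcal B$. It forces $w_j\to0$, so $\mathcal B$ is closed. Since $\mathcal Z$ is connected, $\mathcal B=\mathcal Z$.

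*Step 4: the rate and changing payoffs.* Given $k\le l$, replace $f_j$ by $f$ for all $j\ge l$. This leaves $z_k,\dots,z_l$ unchanged, and the modified trajectory converges by Step 3. Apply (13) to it with the right endpoint tending to infinity. For some $C_1\ge1$, we obtain

$$
\max_{k\le j\le l}w_j+h\sum_{j=k}^lw_j\le C_1\Big(w_k+h\sum_{j=k}^{l-1}\varepsilon_j^2\Big). \tag{14}
$$

Let $n=\lceil2C_1^2/h\rceil$ and $Z=h\sum_{j=k}^{k+n-1}\varepsilon_j^2$. By (14), some $j\in[k,k+n]$ has $w_j\le(w_k+Z)/(2C_1)$. Applying (14) from that index gives

$$
w_{k+n}\le\tfrac12w_k+(C_1+1)Z .
$$

Iterate over blocks of length $n$, and use (14) on the last incomplete block. This yields

$$
w_t\le Ce^{-cht}w_0+Ch\sum_{s<t}e^{-ch(t-s)}\varepsilon_s^2,
$$

which is (5) in normalized units.

For (i), choose $\beta\in(0,1)$, depending only on $\kappa$ and $\rho$, such that $\kappa'=(\kappa+\beta)/(1-\beta)$ satisfies $\rho(\kappa'-1)<4$. By (7), every trajectory eventually has $(1-\beta)I\preceq P_t\preceq(\kappa+\beta)I$. From that time, apply (ii) to the larger class $\mathcal G(1-\beta,\kappa',\Lambda/(1-\beta))$, decreasing $h_0$ if necessary. ∎

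### B.2 Proof of Theorem 2

We use the game (6) in its original units. The state is now $z=(\mu,R)$ with $R=\alpha P$, and $h=\eta\alpha$. Equation (4) reads

$$
\mu^+=\mu-hR^{-1}\tilde g,\qquad R^+=R+\rho h(\tilde H-R^+). \tag{15}
$$

We compare it with the vector field

$$
\mathcal X(\mu,R)=\big(-R^{-1}F(\mu),\ \rho(\Pi\nabla F(\mu)-R)\big).
$$

In this subsection, the two means are written $\mu=(a,b)\in\mathbb C^2$.

**Lemma 5.** *For every sufficiently large $\omega$, there are a nonempty bounded open set $\Omega$ and $\epsilon_0>0$ with the following properties. On $\overline\Omega$, we have $R\succ0$, $\frac12\le|a|,|b|\le2$, and $|\mathcal X|\ge2\epsilon_0$. Moreover,*

$$
z\in\Omega,\quad0<h\le\epsilon_0,\quad|r|\le\epsilon_0\quad\Longrightarrow\quad z+h(\mathcal X(z)+r)\in\Omega .
$$

*Proof. Step 1: coordinates.* A real symmetric $2\times2$ matrix acts on $\mathbb C$ as $x\mapsto px+q\bar x$, with $p$ real. The projection $\Pi$ preserves $p$. It acts on $q$ as the identity in the full case and as $\operatorname{Re}$ in the diagonal case. Near the unit circle,

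$$
\nabla\varphi(a)=Ta-D/\bar a,\qquad\nabla^2\varphi(a)x=Tx+(D/\bar a^2)\bar x .
$$

Let $(p_j,q_j)$ represent player $j$'s block of $R$. The equation $\dot z=\mathcal X(z)$ becomes

$$
p_1\dot a+q_1\dot{\bar a}=-Ta+D/\bar a+i\omega Tb,\qquad\dot p_1=\rho(T-p_1),\qquad\dot q_1=\rho\big(\Pi(D/\bar a^2)-q_1\big).
$$

Here and below, the formulas for player 2 follow by exchanging $a,b$ and the indices.

Set $p_j=T+\sigma_j/\omega$ and $q_j=Q_j/\omega$. Uniformly for bounded $\sigma_j$ and $Q_j$,

$$
\dot a=i\omega b+N_1+O(1/\omega),\qquad TN_1=-Ta+D/\bar a+iQ_1\bar b-i\sigma_1b .
$$

With $\theta=\omega t$, write $a=Ae^{i\theta}+Be^{-i\theta}$ and $b=Ae^{i\theta}-Be^{-i\theta}$. We work near $|A|=1$ and $B=0$. Define

$$
W_1=\frac{D}{i\bar a(\bar a+\bar b)}=\frac{De^{2i\theta}}{2i\bar A(\bar A+\bar Be^{2i\theta})},\qquad Y_j=Q_j-\rho\Pi W_j .
$$

Then $\partial_\theta W_1=D/\bar a^2$, and $W_1,W_2$ have only positive Fourier modes in $\theta$. Up to $O(1/\omega)$, the system is

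$$
\begin{aligned}
\dot A&=U:=\tfrac12e^{-i\theta}(N_1+N_2),&\dot B&=V:=\tfrac12e^{i\theta}(N_1-N_2),\\
\dot Y_j&=-\rho Q_j-\rho\Pi\big(\bar U\,\partial_{\bar A}W_j+\bar V\,\partial_{\bar B}W_j\big),&\dot\sigma_j&=-\rho\sigma_j .
\end{aligned} \tag{16}
$$

*Step 2: the averaged system.* Average (16) over $\theta$. The variables $\sigma_j$ evolve autonomously and contribute eigenvalues $-\rho$. We may set them to zero when computing the other eigenvalues.

Write $Q_{1,2}=Q_+\pm Q_-$ and $Y_{1,2}=Y_+\pm Y_-$. Up to quadratic terms in $(B,Y)$,

$$
\begin{aligned}
Q_+&=Y_++\rho\Pi\frac{De^{2i\theta}}{2i\bar A^2},\qquad Q_-=Y_--\rho\Pi\frac{D\bar Be^{4i\theta}}{2i\bar A^3},\\
TU&=-TA+D/\bar A+iQ_+\bar Ae^{-2i\theta},\\
TV&=-TB-D\bar Be^{4i\theta}/\bar A^2+iQ_-\bar A-iQ_+\bar Be^{2i\theta}.
\end{aligned}
$$

We have $\Pi w=\chi w+(1-\chi)\bar w$ and $T=D(1+\chi\rho/2)$. The average of $U$ is therefore $-A+1/\bar A$. At $|A|=1$, the radial eigenvalue is $-2$.

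To this order, $U$ has no positive Fourier modes, so $\bar U\,\partial_{\bar A}W_j$ has mean zero. At $A=1$, we have $\partial_{\bar B}W_{1,2}=\pm\frac{iD}2e^{4i\theta}+O(|B|)$. The coefficient of $e^{4i\theta}$ in $V$ is $-D(1+\chi\rho)\bar B/T$. The remaining linearized equations are thus

$$
\dot Y_+=-\rho Y_+,\qquad\dot B=-B+\gamma\bar B+\frac iTY_-,\qquad\dot Y_-=-\rho Y_-+\rho k\,\Pi(iB),
$$

where

$$
k=\frac{D^2(1+\chi\rho)}{2T},\qquad\gamma=\frac{(1-\chi)\rho D}{2T}.
$$

In the full case $\gamma=0$, and in the diagonal case $\gamma=\rho/(4+\rho)<1$. Since $Y_-$ lies in the range of $\Pi$, the cross terms cancel in

$$
\frac12\frac d{dt}\big(\rho kT|B|^2+|Y_-|^2\big)\le-\rho kT(1-\gamma)|B|^2-\rho|Y_-|^2 .
$$

All eigenvalues transverse to the circle $\{|A|=1,\ B=Y=\sigma=0\}$ therefore have negative real part.

*Step 3: a trapping region.* The variables

$$
\vartheta=\arg(a+b),\qquad y=\big(|A|-1,\ BA/|A|,\ Y_1,Y_2,\sigma_1,\sigma_2\big)
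$$

are smooth, time-independent coordinates near $y=0$, because $|A|=|a+b|/2$ and $BA=(a^2-b^2)/4$. In these coordinates,

$$
\dot\vartheta=\omega+O(1),\qquad\dot y=n(\vartheta,y)+O(1/\omega),
$$

where $n$ is smooth and independent of $\omega$. Let $\bar n$ be its average over $\vartheta$. By Step 2, $\bar n(0)=0$ and all eigenvalues of its Jacobian at zero have negative real part.

Choose a positive definite quadratic form $\mathcal V$ and $c,\delta>0$ such that $\nabla\mathcal V\cdot\bar n\le-c\mathcal V$ on $\{\mathcal V\le2\delta\}$. Take $\delta$ small enough that, on this set, $|a|$ and $|b|$ lie in $[\frac12,2]$ and in the range where the explicit formula for $\varphi$ holds.

Let $\tilde n$ be the zero-mean $\vartheta$-antiderivative of $n-\bar n$, and put

$$
\mathcal V_\omega=\mathcal V-\omega^{-1}\nabla\mathcal V\cdot\tilde n.
$$

Along $\mathcal X$, we have $\dot{\mathcal V}_\omega=\nabla\mathcal V\cdot\bar n+O(1/\omega)$. Fix $\omega$ so large that, on $\{\mathcal V\le2\delta\}$,

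$$
R\succ0,\qquad\dot\vartheta>0,\qquad|\mathcal V_\omega-\mathcal V|\le\delta/2,\qquad\dot{\mathcal V}_\omega\le-c(\mathcal V_\omega-\delta/2).
$$

Let $\Omega=\{\mathcal V<2\delta,\ \mathcal V_\omega<\delta\}$. It contains the circle $y=0$, and $\mathcal V\le3\delta/2$ on its closure. The field $\mathcal X$ has no zero there, since $\dot\vartheta>0$.

For small $\epsilon_0$, a step $z^+=z+h(\mathcal X(z)+r)$ from $\Omega$ stays in $\{\mathcal V<2\delta\}$. By Taylor's theorem, with a constant $C_\omega$ depending on the now fixed game,

$$
\mathcal V_\omega(z^+)\le(1-ch)\mathcal V_\omega(z)+ch\delta/2+C_\omega\epsilon_0h<\delta .
$$

Thus $z^+\in\Omega$. ∎

**Proof of Theorem 2.** (i) Fix $\omega$ as in Lemma 5. Then $f\in\mathcal G(1,\kappa,\omega T)$.

Let $z\in\Omega$. Since $\tilde H$ is bounded, (15) gives $R^+-R=O(h)$. The old and new covariances are therefore $O(\alpha)$. Lipschitz continuity of $F$ then gives $\mu^+-\mu=O(h)$ for small $h$. Since $\nabla F$ is bounded and continuous,

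$$
\tilde g\to F(\mu),\qquad\tilde H\to\Pi\nabla F(\mu)
$$

uniformly on $\Omega$ as $(h,\alpha)\to0$. For small $h$ and $\alpha$, the update is thus $z^+=z+h(\mathcal X(z)+r)$ with $|r|\le\epsilon_0$.

By Lemma 5, every trajectory starting in $\Omega$ stays there, and each step has length at least $h\epsilon_0$. It does not converge. Since $f(-a,-b)=f(a,b)$, the unique Gaussian equilibrium has mean zero.

(ii) Use the payoff $\lambda^2f(a/\lambda,b/\lambda)$ on $[-1,1]^2\times[-1,1]^2$. It satisfies the same bounds (1). A maximizer of the squashed objective exists, because the payoff and entropy are bounded above and the KL terms are coercive.

Write the joint action as $\tanh(\lambda x)$ with $x$ Gaussian, and put $\alpha'=\alpha/\lambda^2$ and $\eta'=\lambda^2\eta$. Dividing the objective by $\lambda^2$ gives the unsquashed update (3), with parameters $(\alpha',\eta')$, for the payoff

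$$
\hat f(x)=f\Big(\frac{\tanh(\lambda x)}\lambda\Big)+\alpha'\sum_{j=1}^4\iota_j\log\big(1-\tanh^2(\lambda x_j)\big),\qquad\iota=(1,1,-1,-1).
$$

Every maximizer satisfies (15) for $\hat f$, with $R=\alpha'P$ and $h=\eta'\alpha'=\eta\alpha$.

Since $|\nabla f(y)|\le C|y|$, the chain rule bounds $\nabla^2\hat f$ uniformly for $\lambda,\alpha'\le1$. Moreover, $\hat f\to f$ in $C^2$ on compact sets as $\lambda\to0$, uniformly in $\alpha'\le1$. The estimates in (i) therefore give $|r|\le\epsilon_0$ on $\Omega$ whenever $\lambda$, $\alpha'$ and $h$ are small enough. Fix such a $\lambda$. Lemma 5 again gives non-convergence from every point of $\Omega$. ∎
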